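# Beyond Parameter Counting: The Optimal Error of Orthogonal Dictionary Factorization for Gaussian-Perturbed Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

A weight matrix can be compressed by writing it as an orthogonal dictionary times a column-sparse matrix. We study the smallest error this format can reach with a complete dictionary, in the regime of weight compression: both dimensions of the $m\times n$ matrix grow proportionally, $m\le n$, and no sparse representation is planted. The input is a fixed matrix of operator norm $O(\sqrt n)$ plus standard Gaussian noise. When the factorization has $(1-\Delta)mn$ free real parameters and $\Delta$ is small, we prove that its optimal relative error is $\exp(-\Theta(1/\Delta))$. On pure noise, truncated SVD with as many parameters has error at least of order $\Delta^3$. For wide matrices whose fixed part has column norms $O(\sqrt m)$, we find the exact exponent: discarding $\kappa>1$ times as many coefficients as the dictionary has parameters costs $(m/n)^{3+2/(\kappa-1)+o(1)}$. For wide pure-noise matrices at a fixed sparsity ratio, the best dictionary improves on a fixed one by $\Theta(\sqrt{m/n})$. The results concern the global optimum and do not provide an efficient algorithm.

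## 1 Introduction

Post-training factorization replaces the dense projections of a transformer by structured products. Low-rank methods do this with a truncated SVD of the whitened weights [2], and the Eckart–Young theorem says exactly how well they can do.

Sparse dictionary learning lets each column choose its own subspace [3]. COMPOT [1] makes this approach fast by requiring an orthogonal dictionary, so that both alternating updates have closed forms. It reports large gains over low-rank compression and proves that its objective decreases. How small that objective can become is left open.

Classical dictionary learning theory does not answer this question. It usually assumes that the columns were generated from a sparse model, or that there are far more columns than rows. A weight matrix has comparable dimensions and comes with no such model. One would like to know how much a union of subspaces can achieve when there is no structure to discover.

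In this work, we answer this for matrices with a Gaussian noise component. **First**, with a fraction $\Delta$ too few parameters for an exact fit, the optimal error is exponentially small in $1/\Delta$. This holds for every limiting aspect ratio in $(0,1]$ and every fixed part of operator norm $O(\sqrt n)$. **Second**, for wide matrices whose fixed part has column norms $O(\sqrt m)$, we determine the exact error exponent. **Third**, on wide pure-noise matrices at a fixed sparsity ratio, we show that dictionary learning gains $\Theta(\sqrt{m/n})$.

The three upper bounds share one construction. We plant prescribed coefficient distributions along all atoms of an orthonormal basis, and prove that the result is close to a Gaussian matrix in Wasserstein distance.

## 2 Related Work

### 2.1 Orthogonal Dictionary Learning

Alternating between thresholding and Procrustes updates appears in image restoration [4] and was brought to transformer weights in [1]. Recovery guarantees for complete dictionaries [5, 6] assume planted sparse coefficients. The generalization bounds of [7] need no planted model, but become informative only when $n$ exceeds about $m^2$.

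### 2.2 Nonlinear Approximation of Gaussian Vectors

With infinitely many Gaussian columns, the problem becomes the Mallat–Zeitouni conjecture that the eigenbasis is the best dictionary [8]. Approximate versions are proved in [9, 10]. The gains studied here come from having finitely many columns and disappear in that limit.

### 2.3 Projection Pursuit and Planting

The closest earlier results are those of Bickel, Kur and Nadler [11] and Montanari and Zhou [12]. They ask which empirical distributions arise when proportionally many Gaussian points are projected onto a *fixed number* of directions. In particular, [12] gives second-moment inner bounds and an outer bound in terms of information dimension. Algorithmic thresholds are studied in [13]. A complete dictionary needs $m\to\infty$ directions that are exactly orthogonal, and each direction changes the distribution seen by the next.

We use the idea of quiet planting [14, 15] and the moment-matched hidden-direction distributions of [16]. Exponentially small optima of a similar kind occur in number partitioning [17]. Our input model follows smoothed analysis [18]. The new step is a replacement argument that makes one-direction second-moment estimates apply to an entire basis.

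## 3 Method

### 3.1 Problem Setup

Let $W\in\mathbb R^{m\times n}$ with $2\le m\le n$. With a complete dictionary, the normalized COMPOT objective has optimal value

$$
\mathcal E_s(W)=\min\Big\{\frac{\|W-DS\|_F^2}{\|W\|_F^2}:\ D\in O(m),\ \text{each column of } S \text{ has at most } s \text{ nonzeros}\Big\}.
$$

Write $z=m-s$ for the number of discarded coefficients per column, and $\beta=z/m$.

**Parameter deficit.** The factorization has $\binom m2+sn=(1-\Delta)mn$ free real parameters, where

$$
\Delta=\beta-\frac{m-1}{2n},\qquad\text{that is,}\qquad \Delta\, mn=zn-\binom m2 .
$$

**Input model.** We take $W=W_0+G$, where $W_0$ is deterministic and $G$ has independent $N(0,1)$ entries. Limits are taken as $m\to\infty$ with $m/n\to\gamma\in(0,1]$. "With high probability" means with probability tending to one.

The model covers whitened Gaussian weights $L^\top G$ when $L$ has bounded condition number. After scaling so that $\sigma_{\min}(L)=1$, this matrix has the law of $(L^\top L-I)^{1/2}G'+G$, with $G'$ an independent copy of $G$. Conditionally on $G'$, the first term serves as $W_0$. It satisfies the norm assumptions below with high probability.

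### 3.2 Preliminaries: Exact Zeros vs. Small Coefficients

An atom chosen in a $t$-dimensional space can be made orthogonal to any $t-1$ columns. Choosing atoms one after another therefore produces $\binom m2$ exact zeros, and $\mathcal E_s(W)=0$ for every nonzero $W$ when $\Delta\le0$ (Lemma A.1).

When $\Delta>0$, the remaining freedom is the choice of support. Suppose an atom must make $p=\kappa t$ out of $N$ coefficients smaller than $\delta$. Heuristically, there are $\delta^{-t}$ distinguishable directions and $(N/p)^p$ supports, and each pair succeeds with probability $\delta^p$. This suggests the threshold $\delta^{\kappa-1}\approx(p/N)^\kappa$. Lemma A.4 reaches this precision, up to constants, for all atoms simultaneously.

### 3.3 Planting an Entire Dictionary

**Construction.** Draw a Haar orthonormal basis $x_1,\dots,x_h$ of $\mathbb R^h$. Given the basis, draw independent rows $g_t\in\mathbb R^N$ from laws $\pi_{t,x_t}$, and set

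$$
G^*=\sum_{t=1}^h x_tg_t^\top. \tag{1}
$$

We choose the laws so that about $\kappa t$ entries of $g_t$ cancel the fixed part of the matrix to precision $\delta$. Every entry keeps mean zero and variance one.

**Transfer.** We pass from $G$ to $G^*$ one atom at a time. After each step, the part orthogonal to the planted atoms is still exactly Gaussian. A second-moment estimate and the Poincaré inequality show that a step changes the mean of any 1-Lipschitz function by $o(1)$. The total change is $o(h)$, whereas $\|G\|_F$ has order $h$. Distance to the set of sparse factorizations is 1-Lipschitz, so the error achieved on $G^*$ transfers to $G$.

## 4 Main Results

**Near the counting bound.**

**Theorem 1 (exponential law).** *Fix $K\ge1$ and $\gamma\in(0,1]$. There are $a,b,\Delta_0>0$, depending only on $K$ and $\gamma$, with the following property. If $\|W_0\|_2\le K\sqrt n$ and $\Delta\to\Delta_*\in(0,\Delta_0)$, then with high probability*

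$$
e^{-b/\Delta_*}\le\mathcal E_s(W_0+G)\le e^{-a/\Delta_*}.
$$

For comparison, the rank-$r$ matrices have $mn-(m-r)(n-r)$ parameters. At deficit $\Delta$, truncated SVD must discard at least $\Delta m$ singular values. By the Marchenko–Pastur law, its relative error on $G$ is then at least of order $\Delta^3$. The separation between the two formats thus exceeds every power of $\Delta$, even on pure noise.

**Wide matrices.** Let $\kappa$ be the limiting ratio of the number of discarded coefficients to the number of dictionary parameters.

**Theorem 2 (exact exponent).** *Fix $K\ge1$, $\kappa>1$ and $\varepsilon>0$, and put*

$$
\nu(\kappa)=3+\frac{2}{\kappa-1}.
$$

*The following holds for all sufficiently small $\gamma>0$. If every column of $W_0$ has norm at most $K\sqrt m$ and $\beta\to\kappa\gamma/2$, then with high probability*

$$
\gamma^{\nu(\kappa)+\varepsilon}\le\mathcal E_s(W_0+G)\le\gamma^{\nu(\kappa)-\varepsilon}.
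$$

The exponent does not depend on $W_0$. To interpret it, let $g\sim N(0,1)$, define $\tau$ by $\mathbb P(g^2\le\tau)=\beta$, and put

$$
\mathcal E_{\rm fix}(\beta)=\mathbb E\big[g^2\mathbf 1\{g^2\le\tau\}\big].
$$

This is the limiting error of any fixed orthogonal dictionary on $G$, and it is asymptotic to $\pi\beta^3/6$ as $\beta\to0$. The term $2/(\kappa-1)$ is therefore the benefit of learning the dictionary.

**Fixed sparsity ratio.** The last regime includes keeping half of the coefficients, which is the default ratio in [1].

**Theorem 3 (gain from dictionary learning).** *Fix $\beta_*\in(0,1)$. There are $a,b>0$ such that, for all sufficiently small $\gamma>0$, if $\beta\to\beta_*$ then with high probability*

$$
a\sqrt\gamma\le\mathcal E_{\rm fix}(\beta_*)-\mathcal E_s(G)\le b\sqrt\gamma .
$$

All proofs are in the Appendix.

## 5 Limitations and Conclusions

We determined the order of the optimal error exponent near the counting bound, the exact exponent for wide matrices, and the order of the gain at fixed sparsity. All three effects occur on pure noise. An advantage over low-rank approximation at equal parameter count is therefore not, by itself, evidence that the weights have hidden sparse structure.

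The upper bounds are existence results. We do not show that alternating minimization, or any efficient algorithm, attains them. The constants in Theorems 1 and 3 do not match. The proofs require a Gaussian component and treat complete dictionaries, and they do not settle the Mallat–Zeitouni conjecture. Finally, $\Delta$ counts real parameters rather than bits. It differs from the storage ratio of [1], which also charges for the mask and stores the dictionary densely.

## A Appendix

### A.1 General Setup

We use four standard facts.

- **(F1)** A 1-Lipschitz function of a standard Gaussian vector has variance at most one.
- **(F2)** For a Lipschitz function $f$ of a standard Gaussian vector, $\mathbb Ee^{\lambda(f-\mathbb Ef)}\le\mathbb Ee^{\pi^2\lambda^2\|\nabla f\|^2/8}$ [19].
- **(F3)** For $0<\epsilon\le1$, the group $O(m)$ has an $\epsilon$-net in operator norm of size at most $(C_0/\epsilon)^{\binom m2}$, with $C_0\ge1$ universal [20]. Hence an $\epsilon$-ball has Haar measure at least $(\epsilon/C_0)^{\binom m2}$.
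- **(F4)** Suppose row $t$ may select up to $c_t$ columns from a set $\mathcal N_t$, and column $j$ must be selected by at least $b_j$ rows, where $c_t,b_j$ are nonnegative integers. By max-flow min-cut [21], this is possible if $\sum_{j\in T}b_j\le\sum_t\min(c_t,|T\cap\mathcal N_t|)$ for every set $T$ of columns.

Let $f_s(W)=\min\|W-DS\|_F$, over the pairs $(D,S)$ allowed in $\mathcal E_s$. This function is 1-Lipschitz. Applying (F1) to $f_s$ and to $\|W\|_F$, and using $\mathbb E\|W\|_F^2\ge mn$, gives for fixed $e\ge0$

$$
\mathbb Ef_s(W)\le(e+o(1))\sqrt{mn}\quad\Longrightarrow\quad\mathcal E_s(W)\le e^2+o(1)\ \text{ with high probability}. \tag{2}
$$

Let $\varphi$ be the standard normal density. For functions $F,F'$ on $\mathbb R^N$, write $\langle F,F'\rangle_\rho=\mathbb E[F(g)F'(g')]$, where $g,g'$ are jointly Gaussian, each is standard, and $\mathbb Egg'^\top=\rho I$. In one dimension, $\langle F,F'\rangle_\rho=\sum_k\rho^k\hat F_k\hat F'_k$ in terms of normalized Hermite coefficients.

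If $x,x'$ are independent and uniform on the unit sphere of $\mathbb R^t$, $t\ge3$, their inner product $\rho$ has density at most $\sqrt t\,(1-\rho^2)^{(t-3)/2}$. Using $e^y-1\le ye^y$,

$$
\mathbb Ee^{t|\rho|^3/8}\le1+\int_{-1}^1\frac{t^{3/2}|\rho|^3}{8}\,e^{t\rho^2/8-(t-3)\rho^2/2}\,d\rho=1+O(t^{-1/2}). \tag{3}
$$

### A.2 Placing the Exact Zeros

Put $\phi_d(y)=\sum_{t=0}^{d-1}\min(t,y)$. This function is concave, and $\phi_d(y+1)-\phi_d(y)=(d-1-y)_+$ for integers $y\ge0$.

**Lemma A.1 (exact zeros).** *Let $E\subseteq\mathbb R^m$ have dimension $d$, and let $J_1,\dots,J_d$ be sets of columns of $W$ with $|J_t|\le t-1$. Then $E$ has an orthonormal basis whose $t$-th vector is orthogonal to the columns in $J_t$. In particular, $f_s(W)=0$ if $\Delta\le0$.*

**Proof.** Choose the vectors in the order $t=d,\dots,1$. At step $t$, a $t$-dimensional space remains and there are at most $t-1$ linear constraints.

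If $\Delta\le0$, then $\phi_m(n)=\binom m2\ge zn$. Concavity gives $\phi_m(y)\ge zy$ on $[0,n]$, so (F4) supplies $z$ zeros in every column. $\square$

The next lemma turns a surplus of small coefficients in one block into a factorization that respects every column's budget.

**Lemma A.2 (completion).** *Let $h$ be a positive integer with $2h\le s$ and $4h\le z$. Assume $n\ge2s$ and $0\le\Delta mn\le h^2/2$, and put $N=n-s-h$. Let $\mathbb R^m=E_1\oplus E_2\oplus E_3$ be an orthogonal decomposition with dimensions $s,h,z-h$. Suppose that $E_1$ contains the first $s$ columns of $W$ and that $E_1\oplus E_2$ contains the first $s+h$.*

*Suppose also that, in some orthonormal basis of $E_2$, at least*

$$
\Lambda=\binom h2+\Delta mn
$$

*coefficients of the last $N$ columns have magnitude at most $\delta$. Then $f_s(W)\le\delta\sqrt{mn}$.*

**Proof.** The first $s$ columns already have $z$ zero coefficients. Each of the next $h$ has $z-h$ zeros and needs $h$ more. A column $j$ among the last $N$ has some number $l_j\le h$ of small coefficients in $E_2$, and needs $z-l_j$ zeros.

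We supply these zeros by Lemma A.1. Atoms of $E_1$ may select any of the last $h+N$ columns, and atoms of $E_3$ may select any of the last $N$. To check (F4), take $x$ of the middle $h$ columns and a set $T$ of $y$ of the last $N$. We must show

$$
g(y)+\sum_{j\in T}l_j\ge0,\qquad\text{where}\quad g(y)=\phi_s(x+y)+\phi_{z-h}(y)-xh-yz. \tag{4}
$$

The assumptions give $N\ge z-h$ and $N\ge s-h$. Hence $\phi_{z-h}(N)=\binom{z-h}2$ and $\phi_s(x+N)\ge\binom s2-h(h-x)$. Therefore

$$
g(N)\ge\binom s2+\binom{z-h}2-h^2-Nz=-\Lambda .
$$

The equality uses $\binom m2=\binom s2+\binom h2+\binom{z-h}2+sz+h(z-h)$.

For $y\ge N-h$ we have $g(y+1)-g(y)\le2h+h-z\le-h$. So, for $N-h\le y\le N$,

$$
g(y)\ge-\Lambda+h(N-y)\ge-\sum_{j\in T}l_j,
$$

which is (4) on this range. The first inequality also gives $g(N-h)\ge h^2-\Lambda\ge0$. Since $g(0)\ge x(s-x)-xh\ge0$, concavity gives $g\ge0$ on $[0,N-h]$.

Thus (4) always holds, and there is a dictionary in which every column has $z$ coefficients of magnitude at most $\delta$. $\square$

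### A.3 Analysis of the Planted Matrix

Let $h\to\infty$ and $N=O(h)$. For $1\le t\le h$ and each unit vector $x\in\mathbb R^h$, let $\pi_{t,x}$ be a law on $\mathbb R^N$ with $\mathbb E\|g\|^2=N$, measurable in $x$.

Call this family **quiet** if there is $\epsilon_h\to0$ with the following property. For each $t>h^{1/4}$ there are probability densities $\ell_{t,x}$ with respect to $N(0,I_N)$, measurable in $x$, such that:

1. the law with density $\ell_{t,x}$ can be coupled to $\pi_{t,x}$ at expected distance at most $\epsilon_h$;
2. for $x,x'$ independent and uniform on the unit sphere of any $t$-dimensional subspace,
$$\mathbb E\,\langle\ell_{t,x},\ell_{t,x'}\rangle_{x^\top x'}\le1+\epsilon_h^2.$$

**Lemma A.3 (replacement).** *For a quiet family, the matrix $G^*$ in (1) and a standard Gaussian $h\times N$ matrix $G$ satisfy*

$$
|\mathbb Ef(G)-\mathbb Ef(G^*)|\le2h\epsilon_h+2h^{1/8}\sqrt N=o(h)
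$$

*for every $f$ that is 1-Lipschitz in the Frobenius norm.*

**Proof.** Take $G$ independent of the construction. Let $P_t$ project onto the span of $x_1,\dots,x_t$, and set

$$
H_t=P_tG+\sum_{i>t}x_ig_i^\top .
$$

Then $H_h=G$ and $H_0=G^*$.

Fix $t>h^{1/4}$ and condition on $(x_i,g_i)_{i>t}$. This determines the range of $P_t$, which we identify with $\mathbb R^t$. There is then a 1-Lipschitz function $\tilde f$ such that

$$
f(H_t)=\tilde f(G'),\qquad f(H_{t-1})=\tilde f\big(xg^\top+(I-xx^\top)G'\big).
$$

Here $x$ is uniform on the sphere, $g\sim\pi_{t,x}$, and $G'$ is an independent standard Gaussian $t\times N$ matrix.

Replacing $\pi_{t,x}$ by the law with density $\ell_{t,x}$ changes the second expectation by at most $\epsilon_h$. After this replacement, the argument of $\tilde f$ has density

$$
L(G')=\mathbb E_x\,\ell_{t,x}(G'^\top x)
$$

with respect to the law of $G'$. The vectors $G'^\top x$ and $G'^\top x'$ have correlation $x^\top x'$, so property 2 gives $\operatorname{Var}L\le\epsilon_h^2$. By Cauchy–Schwarz and (F1),

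$$
|\mathbb E[\tilde fL]-\mathbb E\tilde f|=|\operatorname{Cov}(\tilde f,L)|\le\epsilon_h .
$$

Each such step therefore costs at most $2\epsilon_h$. Finally, for $t_0=\lfloor h^{1/4}\rfloor$ we have $\mathbb E\|H_{t_0}-H_0\|_F\le2\sqrt{t_0N}$. $\square$

**Lemma A.4 (quiet spikes).** *For every $A\ge1$ there is $C_A$ with the following property. Fix $\kappa>1$ and $\alpha,\delta\in(0,1]$ satisfying*

$$
\delta^{\kappa-1}\ge(C_A\kappa^2\alpha)^\kappa, \tag{5}
$$

*and suppose $h\le\alpha N$. For each $(t,x)$, let centers $\mu_j\in[-A,A]$ and probabilities $\theta_j$ be given, measurably in $x$, with*

$$
0\le\theta_j\le\frac{2\kappa t}{N},\qquad\sum_{j=1}^N\theta_j\le\kappa t .
$$

*Then there is a quiet family of product laws under which coordinate $j$ is independently marked with probability $\theta_j$, and every marked coordinate lies within $\delta$ of $\mu_j$. The sequence $\epsilon_h$ can be chosen independently of the centers and probabilities.*

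**Proof.** Constants $C,C_1$ depend only on $A$.

*Step 1: the coordinate laws.* Let $\chi_j\varphi$ be the uniform density on $[\mu_j-\delta,\mu_j+\delta]$. Choose $\psi_j$ to be a quadratic polynomial times $\mathbf 1_{[-1,1]}$ such that

$$
\int y^k\psi_j\varphi=\int y^k\chi_j\varphi,\qquad k=0,1,2.
$$

This linear system has a fixed invertible Gram matrix and a bounded right-hand side, so $\|\psi_j\|_\infty\le C$.

Give coordinate $j$ the density

$$
\big[\theta_j\chi_j+(1-\theta_j\psi_j)\big]\varphi,
$$

and mark it when it is drawn from the first summand. Condition (5) implies $C_A\kappa^2\alpha\le1$, so the second summand is nonnegative when $C_A$ is large. The coordinate has mean zero and variance one.

*Step 2: truncation.* Let $J$ be the marked set and $p=\kappa t+t^{2/3}$. Bernstein's inequality gives

$$
q:=\mathbb P(|J|>p)\le e^{-c\,t^{1/3}},\qquad c=c(\kappa)>0.
$$

Let $\ell_{t,x}$ be the density conditioned on $|J|\le p$. Resampling only when $|J|>p$ couples the two laws at expected distance at most $3\sqrt{Nq}$ for large $t$. This tends to zero uniformly over $t>h^{1/4}$, which proves property 1.

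For property 2, it suffices to treat the unnormalized function

$$
\ell^\circ=\sum_{|J|\le p}\ \prod_{j\in J}\theta_j\chi_j\prod_{j\notin J}(1-\theta_j\psi_j),
$$

since its mass is $1-q$. Primes will refer to $x'$. Put

$$
\rho=x^\top x',\qquad u=(1-\rho^2)^{-1/2},\qquad\bar u=\min(u,1/\delta),\qquad F=\langle\ell^\circ,\ell^{\circ\prime}\rangle_\rho .
$$

*Step 3: two bounds on $F$.* Given one of two standard normals with correlation $\rho$, the other has conditional density at most $u\varphi(0)$. Also, $\chi_j$ is supported in $[-A-1,A+1]$ and bounded by $C/\delta$. These two observations give

$$
\langle\chi_j,\chi_j'\rangle_\rho\le C\bar u. \tag{6}
$$

Let $e_j=\chi_j-\psi_j$. For $0\le\rho<1$, the function $\Gamma(\rho)=\langle e_j,e_j\rangle_\rho$ is a power series with nonnegative coefficients and no terms of degree below three. By (6), it is at most $Cu$. Hence

$$
\Gamma(\rho)\le8\rho^3\,\Gamma(\max(\rho,1/2))\le C\rho^3u .
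$$

Cauchy–Schwarz on Hermite coefficients then gives $|\langle e_j,e_j'\rangle_\rho|\le C|\rho|^3u$ for all $|\rho|<1$.

Note that $\sum_j\theta_j\theta_j'\le4\kappa^2\alpha t$. Set $\omega=4C_1\kappa^2\alpha$, with $C_1$ sufficiently large. Dropping the restriction $|J|\le p$ increases $\ell^\circ$, so

$$
F\le\prod_j\big(1+\theta_j\theta_j'\langle e_j,e_j'\rangle_\rho\big)\le\exp(\omega t|\rho|^3u). \tag{7}
$$

For the second bound, expand $F$ as a sum of nonnegative terms indexed by $(J,J')$. For $w\ge1$, multiply each term by $w^{p-|J\cap J'|}\ge1$, and then drop the size restrictions. The sum becomes $w^p$ times a product whose $j$-th factor is

$$
1+\theta_j\theta_j'\Big(w^{-1}\langle\chi_j,\chi_j'\rangle_\rho-\langle\chi_j,\psi_j'\rangle_\rho-\langle\psi_j,\chi_j'\rangle_\rho+\langle\psi_j,\psi_j'\rangle_\rho\Big).
$$

The last three inner products are bounded by $C$. Together with (6), this gives

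$$
F\le w^p\exp\big(\omega t(1+\bar u/w)\big). \tag{8}
$$

*Step 4: integration over $\rho$.* Put $u_0=1/(8\omega)$ and $C_A=32eC_1$. Then (5) reads

$$
\delta^{\kappa-1}\ge(e/u_0)^\kappa,
$$

and in particular $u_0\ge e$.

On $\{u\le u_0\}$, bound (7) gives $F\le e^{t|\rho|^3/8}$. By (3), this region contributes at most $1+O(t^{-1/2})$ to $\mathbb EF$.

On $\{u>u_0\}$, use (8) with $w=\max(1,\bar u/u_0)$, which gives $F\le w^pe^{t/4}$. The density of $\rho$ is at most $\sqrt t\,u^{-(t-3)}$. This region therefore contributes at most

$$
2\sqrt t\,e^{t/4}\sup_{u\ge u_0}w^pu^{-(t-3)} .
$$

The logarithm of $w^pu^{-(t-3)}$ is piecewise linear in $\log u$ and eventually decreasing. Its supremum is attained at $u_0$, or at $1/\delta$ if $1/\delta>u_0$. At these two points, the exponential rates in $t$ of the last display are

$$
\tfrac14-\log u_0\le-\tfrac34,\qquad\tfrac14+(\kappa-1)\log\tfrac1\delta-\kappa\log u_0\le\tfrac14-\kappa .
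$$

Both are negative. Hence $\mathbb EF\le1+O(t^{-1/2})$, uniformly in the centers, the probabilities and the subspace. This proves property 2. $\square$

### A.4 A Lower Bound on the Error

**Proposition A.5 (finite-size converse).** *If $\|W_0\|_F\le K\sqrt{mn}$ and $\Delta>0$, then*

$$
\mathcal E_s(W_0+G)\ge\beta\,(\beta/C_K)^{2\beta/\Delta}
$$

*with probability at least $1-e^{-mn/2}-2^{1-zn}$. Here $C_K\ge1$ depends only on $K$.*

**Proof.** Put $K_1=K+2$. By Gaussian concentration, $\|W\|_F\le K_1\sqrt{mn}$ except with probability $e^{-mn/2}$. Suppose this bound holds and $\mathcal E_s(W)\le\beta\epsilon^2$, where $\epsilon\le1$.

Choose an optimal $D$ and obtain $S$ by thresholding $D^\top W$. Let $\Omega$ be the set of discarded positions, with $z$ in each column. Then $\|S\|_F\le\|W\|_F$.

Let $R$ be Haar distributed, conditioned on $\|R-I\|_2\le\epsilon$. Its law is invariant under conjugation. For a column $v$ of $S$, the law of $(R-I)v$ is thus invariant under the orthogonal maps fixing $v$. Hence, for every unit vector $e\perp v$,

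$$
\mathbb E\langle e,Rv\rangle^2\le\frac{\epsilon^2\|v\|^2}{m-1}.
$$

Summing over $\Omega$ gives $\mathbb E\|(RS)_\Omega\|_F^2\le2\beta\epsilon^2\|W\|_F^2$. By Markov's inequality, with probability at least $1/2$ over $R$,

$$
\|(RD^\top W)_\Omega\|_F\le\|D^\top W-S\|_F+\|(RS)_\Omega\|_F\le3K_1\epsilon\sqrt{zn}.
$$

Let $V(W)$ be the Haar measure of those $Q\in O(m)$ for which $\|(QW)_\Omega\|_F\le3K_1\epsilon\sqrt{zn}$ for some mask $\Omega$ with $z$ positions per column. By (F3), we have shown that $V(W)\ge\frac12(\epsilon/C_0)^{\binom m2}$.

For fixed $Q$ and $\Omega$, the array $(QW)_\Omega$ is a shifted standard Gaussian vector of dimension $M=zn$. It lies in a given ball of radius $r\sqrt M$ with probability at most $(\sqrt e\,r)^M$. There are at most $(e/\beta)^{zn}$ masks, so

$$
\mathbb EV(W)\le\big(3e^{3/2}K_1\epsilon/\beta\big)^{zn}.
$$

Set $C_K=6e^{3/2}K_1C_0$. Since $zn-\binom m2=\Delta mn>0$, Markov's inequality bounds the probability of the supposed event by

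$$
2\,(C_K/2\beta)^{zn}\,\epsilon^{\Delta mn}.
$$

For $\epsilon=(\beta/C_K)^{\beta/\Delta}$, this equals $2^{1-zn}$. $\square$

### A.5 Proofs of the Main Results

**Proof of Theorem 1.** We have $\|W_0\|_F\le K\sqrt{mn}$ and $\beta\to\gamma/2+\Delta_*$, so the lower bound follows from Proposition A.5.

For the upper bound, take $A=3K$. Fix $\eta\in(0,\gamma/10]$ with $16C_A\eta\le e^{-1}$, and set

$$
\Delta_0=\frac{\gamma\eta^2}4,\qquad h=\lfloor\eta m\rfloor,\qquad\kappa=1+\frac{4\Delta_*}{\gamma\eta^2}<2,\qquad\delta=e^{-1/(\kappa-1)} .
$$

The numerical assumptions of Lemma A.2 hold for large $m$. In particular, $n\ge2s$ because $2s/n\to1-(1-\gamma)^2-2\gamma\Delta_*$. Also $N=n-s-h\ge n/4$, so we may take $\alpha=4\eta$, and (5) holds.

Define $E_1,E_2,E_3$ by Gram–Schmidt from the first $s+h$ columns of $W$. Condition on these columns, and on the components of the remaining columns in $E_1\oplus E_3$. The components of the last $N$ columns in $E_2$ then form an $h\times N$ matrix $X_0+G'$, where $G'$ is standard Gaussian and $\|X_0\|_2\le2K\sqrt N$.

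For every unit vector $x$, the set

$$
U(x)=\{j:|(X_0^\top x)_j|\le A\}
$$

has at least $N/2$ elements. Apply Lemma A.4 with

$$
\mu_j=-(X_0^\top x)_j,\qquad\theta_j=\frac{\kappa t}{|U(x)|}\qquad(j\in U(x)),
$$

and with $\mu_j=\theta_j=0$ otherwise. Let $W^*$ be $W$ with $G'$ replaced by the planted matrix. Lemma A.3 gives $\mathbb Ef_s(W)\le\mathbb Ef_s(W^*)+o(m)$.

Each mark yields a coefficient of $W^*$ of magnitude at most $\delta$ in the planted basis of $E_2$. Given the basis, the number of marks has mean $\kappa h(h+1)/2$ and variance $O(m^2)$. Moreover,

$$
\frac{\kappa-1}2h^2=(2+o(1))\,\Delta mn .
$$

By Chebyshev's inequality, there are at least $\binom h2+\Delta mn$ marks except with probability $O(m^{-2})$. Lemma A.2 then gives $f_s(W^*)\le\delta\sqrt{mn}$. On the exceptional event, use $f_s(W^*)\le\|W^*\|_F$ and $\mathbb E\|W^*\|_F^2=O(m^2)$.

Thus $\mathbb Ef_s(W)\le\delta\sqrt{mn}+o(m)$. By (2), with high probability

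$$
\mathcal E_s(W)\le\exp\Big(-\frac{\gamma\eta^2}{2\Delta_*}\Big)+o(1).
$$

Take $a=\gamma\eta^2/4$. $\square$

**Proof of Theorem 2.** Here $\beta/\Delta\to\kappa/(\kappa-1)$, and $1+2\kappa/(\kappa-1)=\nu(\kappa)$. With high probability, Proposition A.5 gives $\mathcal E_s(W)\ge c\,\gamma^{\nu(\kappa)}$, where $c=c(K,\kappa)>0$. This proves the lower bound for small $\gamma$.

For the upper bound, choose $\kappa'>\kappa$ with $\nu(\kappa')>\nu(\kappa)-\varepsilon$. Then choose $A\ge1$ with $\kappa'(1-2K^2/A^2)>\kappa$. Let $w_j$ be the columns of $W_0$. Apply Lemma A.4 with $\kappa'$ in place of $\kappa$, and with

$$
h=m,\qquad N=n,\qquad\alpha=2\gamma,\qquad\delta=(2C_A\kappa'^2\gamma)^{\kappa'/(\kappa'-1)} .
$$

Here $\alpha,\delta\le1$ for small $\gamma$. Set $\mu_j=-x^\top w_j$ and $\theta_j=\kappa't/n$ when $|x^\top w_j|\le A$, and set both to zero otherwise.

In any orthonormal basis, at most $K^2m/A^2$ coefficients of $w_j$ exceed $A$ in magnitude. Given the basis, the expected number of marks in column $j$ is therefore at least

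$$
\frac{\kappa'm^2}{2n}\Big(1-\frac{2K^2}{A^2}\Big).
$$

This exceeds $z=(1+o(1))\kappa m^2/(2n)$ by a constant factor. By Chernoff's bound, every column has at least $z$ marks except with exponentially small probability. Discarding $z$ marked coefficients from each column gives

$$
\mathbb Ef_s(W_0+G^*)\le\delta\sqrt{zn}+o(1).
$$

By Lemma A.3 and (2), with high probability

$$
\mathcal E_s(W)\le\beta\delta^2+o(1)\le C\gamma^{\nu(\kappa')},
$$

where $C$ does not depend on $\gamma$. This is at most $\gamma^{\nu(\kappa)-\varepsilon}$ for small $\gamma$. $\square$

**Proof of Theorem 3.** Let $\tau$ correspond to $\beta_*$, and write $\mathcal E_{\rm fix}=\mathcal E_{\rm fix}(\beta_*)$. Constants depend only on $\beta_*$.

*Achieving the gain.* The even functions

$$
1,\qquad y^2,\qquad\mathbf 1\{y^2\le\tau\},\qquad y^2\mathbf 1\{y^2\le\tau\}
$$

are linearly independent on $[-2\sqrt\tau,2\sqrt\tau]$. Hence there is an even function $\psi$ with $\|\psi\|_\infty\le1$ that is orthogonal in $L^2(\varphi)$ to the first three, and whose inner product with the fourth is $-c<0$.

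Set $h=m$, $N=n$ and $\zeta^2=\gamma/20$. For $t>m/2$, give $g_t$ independent coordinates with density $(1+\zeta\psi)\varphi$. For $t\le m/2$, let $g_t$ be standard Gaussian. The function $\psi$ has no Hermite components of degree below three. So for $t>m/2$ and large $m$,

$$
\langle\ell_{t,x},\ell_{t,x'}\rangle_\rho\le(1+\zeta^2|\rho|^3)^n\le e^{t|\rho|^3/8}.
$$

By (3), the family is quiet.

In the planted basis, a column $y$ has independent coefficients, each with $\mathbb P(y_i^2\le\tau)=\beta_*$. If $M$ of them satisfy $y_i^2\le\tau$, the sum of the $z$ smallest squares is at most

$$
\sum_iy_i^2\mathbf 1\{y_i^2\le\tau\}+\frac{(z-M)_+\|y\|^2}{s}.
$$

The last term has mean $o(m)$ by Cauchy–Schwarz. Thus

$$
\mathbb Ef_s(G^*)^2\le mn\big(\mathcal E_{\rm fix}-c\zeta/2+o(1)\big).
$$

Lemma A.3 and (2) give the first inequality of the theorem.

*Bounding the gain.* Put $r(y)=\min(y^2,\tau)$ and $X_Q=\sum_{i,j}r((QG)_{ij})$. Then

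$$
f_s(G)^2\ge\min_{Q\in O(m)}X_Q-sn\tau,\qquad\mathbb EX_Q-sn\tau=mn\big(\mathcal E_{\rm fix}+o(1)\big). \tag{9}
$$

Suppose $\|Q-Q'\|_2\le\epsilon\le2$. The derivative $r'$ is bounded, and is 2-Lipschitz between its jumps at $\pm\sqrt\tau$. Hence

$$
(r'(y)-r'(y'))^2\le C\Big[\mathbf 1\big\{\big||y|-\sqrt\tau\big|\le\sqrt\epsilon\big\}+\frac{(y-y')^2}{\epsilon}\Big].
$$

The gradient of $X_Q$ in $G$ is $Q^\top r'(QG)$. With $Y=QG$, it follows that

$$
\|\nabla(X_Q-X_{Q'})\|_F^2\le C\sum_{i,j}\Big[\epsilon^2+\mathbf 1\big\{\big||Y_{ij}|-\sqrt\tau\big|\le\sqrt\epsilon\big\}+\epsilon Y_{ij}^2\Big].
$$

The $Y_{ij}$ are independent standard normals. By (F2), there is $\lambda_0>0$ such that

$$
\mathbb Ee^{\lambda(X_Q-X_{Q'})}\le e^{C\lambda^2\sqrt\epsilon\,mn}\qquad(|\lambda|\le\lambda_0). \tag{10}
$$

Take nets of $O(m)$ at scales $\epsilon_k=2^{1-k}$, starting with $\{I\}$ and stopping at the first scale at most $\sqrt\gamma$. Link each point of net $k+1$ to a nearest point of net $k$. By (F3), there are at most $e^{C(k+1)m^2}$ links at level $k$.

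Use (10) with $\lambda=\sqrt\gamma\,\epsilon_k^{-1/4}$. This is at most $\gamma^{3/8}$, and hence at most $\lambda_0$ for small $\gamma$. The expected largest increment over links at level $k$ is then at most

$$
\frac{C(k+1)m^2}{\lambda}+C\lambda\sqrt{\epsilon_k}\,mn\le C(k+1)\epsilon_k^{1/4}\sqrt\gamma\,mn .
$$

These bounds sum to $O(\sqrt\gamma\,mn)$. Since $r$ is Lipschitz, replacing $Q$ by its nearest point in the last net changes $X_Q$ by at most $C\sqrt{\gamma mn}\,\|G\|_F$. Therefore

$$
\mathbb E\min_QX_Q\ge\mathbb EX_I-C\sqrt\gamma\,mn .
$$

Combining this with (9), (F1) and $\|G\|_F^2/(mn)\to1$ gives the second inequality. $\square$
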